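# A Short Proof of the Data Movement Lower Bounds for Parallel Execution of Computational DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elango, Rastello, Pouchet, Ramanujam and Sadayappan gave three general lower bounds on the data moved by a multi-node, multi-level machine that evaluates a computational DAG without recomputation. We derive all three from one observation: every copy of a value can be traced back to the place and time at which the value was created. The proof is self-contained and keeps the original constants. As in the original proofs, caches are inclusive, all transfers across a boundary are counted, and subcomputations are constrained only by the sizes of their input and output sets. One bound also needs every input to be used. We show by examples that the stricter readings allowed by the printed statements are false. The same observation gives short proofs of the lower bounds for Conjugate Gradient and GMRES.

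**Keywords:** red-blue pebble game, I/O lower bound, memory hierarchy, parallel execution

## 1 Introduction

A parallel computation can run no faster than its operands can be delivered. Lower bounds on data movement show when a lack of bandwidth cannot be cured by a better schedule. Elango et al. [5] introduced a pebble game for this purpose. It covers both *vertical* movement, between the memory levels of a node, and *horizontal* movement, into and out of a node.

Their main result is a set of three lower bounds for arbitrary computational DAGs [5, Theorems 5–7]. The first compares the parallel machine with a sequential one. For the other two, they build a sequential game from the parallel game and apply a version of Hong and Kung's partition theorem [7], proved in a separate report. Their bounds for Krylov solvers use two more tools, convex min-cuts and a non-disjoint decomposition theorem.

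We replace these tools by following individual values through the machine. The contributions are as follows.

- We prove the three general bounds from a single fact about the route of a value (Sections 3 and 4). We keep Hong and Kung's device of cutting time after every $S$ transfers. We need no partition theorem and no acyclicity condition, and a sequential game appears only in the bound whose statement mentions one.
- We make explicit the conventions listed in the abstract, and give counterexamples to stricter readings of the printed statements (Section 4.3).
- We obtain the bounds for Conjugate Gradient and GMRES without min-cuts or decomposition. They hold once the vector length is at least three and five times the total cache size, respectively (Section 5).

## 2 Background

### 2.1 Computational Model

A *computational DAG* (CDAG) $C=(I,V,E,O)$ is a finite directed acyclic graph $(V,E)$ with inputs $I\subseteq V$ and outputs $O\subseteq V$. Inputs have no predecessors. The other vertices are operations, and their number $W=|V\setminus I|\ge1$ is the *work*.

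For $A\subseteq V\setminus I$, let $\mathrm{In}(A)$ consist of the vertices outside $A$ that have a successor in $A$. Let $\mathrm{Out}(A)$ consist of the vertices of $A$ that are outputs or have a successor outside $A$. Define

$$U(K)=\max\{\,|A| : A\subseteq V\setminus I,\ |\mathrm{In}(A)|\le K,\ |\mathrm{Out}(A)|\le K\,\}.$$

### 2.2 The Red-Blue-White Pebble Game

The sequential game uses at most $S$ red pebbles and starts with blue pebbles on the inputs. There are four moves.

- A *load* puts a red pebble on a blue vertex.
- A *store* puts a blue pebble on a red vertex.
- A *firing* puts a red pebble on an operation whose predecessors are all red.
- A *deletion* removes a red pebble.

A complete game fires each operation exactly once, loads each input, and ends with all outputs blue. The white pebbles of [5] only record which vertices have been fired or loaded. We write $IO_1(C,S)$ for the least number of loads and stores in a complete game.

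## 3 Parallel Red-Blue-White Pebble Game

### 3.1 The Game

The machine has $N_l$ storage *units* at each level $l=1,\dots,L$. They form a forest in which each unit of level $l<L$ has a parent of level $l+1$. The leaves are the register files of the $P=N_1$ processors. The roots are the $N_L$ main memories, and each tree is a *node*.

A *place* is either a unit or the unbounded external store, which we call *blue*. A place *holds* a vertex if it has a pebble on it.

**Definition 1 (P-RBW game [5]).** Initially blue holds the inputs, and nothing else is held. There are three kinds of move.

- **Copy.** A vertex is copied from a place that holds it to another place. The copy goes from blue to a main memory or back (R1, R2), between main memories (R3, *remote get*), from parent to child (R4, *move up*), or from child to parent (R5, *move down*).
- **Fire** (R6). A register file that holds all predecessors of an unfired operation acquires that operation.
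- **Delete** (R7). A unit drops a vertex.

At the end, every input has been read, every operation has been fired, and blue holds the outputs.

As in [5], the hierarchy is *inclusive*. We use only the consequence that a level-$l$ unit and its descendants together hold at most $S_l$ distinct vertices. For a hierarchy without inclusion, our results hold with $S_l$ taken to be the total capacity of that subtree.

### 3.2 Routes

Fix a game with moves $1,\dots,\tau$. *Time* $t$ is the state after move $t$, and a *point* is a pair (place, time).

If move $t$ fires $v$ in register file $p$, then $v$ is *born* at $(p,t)$ and its predecessors are *used* at $(p,t)$. Inputs are born at $(\text{blue},0)$, and outputs are used at $(\text{blue},\tau)$. Each vertex is born exactly once, and it is held wherever it is used.

**Lemma 1 (Routes).** *If place $y$ holds $v$ at time $t$, then $v$ has a route from its birth to $(y,t)$. This is a sequence of points at consecutive times, all holding $v$, that changes place only along a move copying $v$.*

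*Proof.* Walk backwards from $(y,t)$. Except at the birth of $v$, a pebble on $v$ either was in the same place one step earlier or has just been copied from another place. ∎

A *region* $X$ is a set of units, and it holds whatever its units hold. An *import* is a copy into $X$ from a place outside it, and an *export* is a copy in the opposite direction. Both are *transfers* of $X$. Let $q(X)$ be the number of transfers of $X$, and $w(X)$ the number of firings in $X$.

**Lemma 2 (Work of a region).** *If $X$ never holds more than $S\ge1$ vertices, then*

$$w(X)\le U(2S)\left(\frac{q(X)}{S}+1\right).$$

*Proof.* Label time $t$ with $\lfloor c_t/S\rfloor$, where $c_t$ is the number of transfers of $X$ among the first $t$ moves. There are at most $q(X)/S+1$ labels. The times with a given label form an interval $[a,b]$, with at most $S$ transfers among moves $a+1,\dots,b$. It suffices to show that the set $A$ of vertices born in the box $X\times[a,b]$ has size at most $U(2S)$.

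A vertex of $\mathrm{In}(A)$ is born outside the box and used inside it. A vertex of $\mathrm{Out}(A)$ is born inside and used outside. By Lemma 1, the former has a route that enters the box and the latter a route that leaves it.

A route can enter only at time $a$ or by one of the transfers, and it can leave only at time $b$ or by one of the transfers. Since $X$ holds at most $S$ vertices at either time, both sets have size at most $2S$. Hence $|A|\le U(2S)$. ∎

## 4 I/O Lower Bounds for Parallel Machines

The following theorems apply to every game of Definition 1 on an inclusive hierarchy.

### 4.1 Vertical Data Movement

For $2\le l\le L$, the *vertical traffic* of a level-$l$ unit is the number of copies between it and its children, in either direction. Let $Q_l$ be the largest vertical traffic at level $l$.

**Theorem 1 (Vertical I/O cost; Theorem 5 of [5]).** *If every input has a successor, then*

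$$Q_l\ge \frac{IO_1(C,\,N_{l-1}S_{l-1})}{N_l}.$$

*Proof.* Let $X$ consist of all units of levels less than $l$. It holds at most $N_{l-1}S_{l-1}$ vertices and contains every firing. Play the sequential game in which a vertex is red exactly while $X$ holds it, with imports as loads and exports as stores.

The firings are legal, since their operands are held in $X$. By Lemma 1, a vertex held outside $X$ is an input or has already been exported, so it is blue in the sequential game. Thus the loads are legal and the outputs end up blue. Each input is used in $X$, so it is loaded. Therefore $IO_1(C,N_{l-1}S_{l-1})\le q(X)\le N_lQ_l$. ∎

**Theorem 2 (Vertical I/O cost; Theorem 6 of [5]).**

$$Q_l\ge\left(\frac{W}{U(2S_{l-1})\,N_l}-\frac{N_{l-1}}{N_l}\right)S_{l-1}.$$

*Proof.* Sum Lemma 2 over the $N_{l-1}$ subtrees rooted at level $l-1$. Each firing lies in exactly one of them. Their transfers are the copies between levels $l-1$ and $l$, each counted once. Hence

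$$W\le U(2S_{l-1})\left(\frac{N_lQ_l}{S_{l-1}}+N_{l-1}\right),$$

which rearranges to the claim. ∎

### 4.2 Horizontal Data Movement

The *horizontal traffic* of a node is its number of transfers. These are the remote gets that it issues or serves, together with its R1 and R2 moves.

**Theorem 3 (Horizontal I/O cost; Theorem 7 of [5]).** *A node that fires the most operations has horizontal traffic at least*

$$\left(\frac{W}{U(2S_L)\,N_L}-1\right)S_L.$$

*Proof.* Apply Lemma 2 to this node, with $S=S_L$ and $w(X)\ge W/N_L$. ∎

### 4.3 Comparison with the Printed Statements

The proof of the main result is now complete. This subsection explains where our wording differs from that of [5], and why it has to.

1. **Moves counted.** The printed statements name only move-down transitions or remote gets. Their proofs count all I/O across the boundary, as we do.
2. **Work.** The symbol $|V|$ is described there as the amount of work. It is our $W$.
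3. **Divisor.** Theorem 7 has a divisor written $P_i$, and its proof uses a work share of $W/P$. Our divisor $N_L\le P$ gives a bound at least as large as that proof does.
4. **The quantity $U$.** The proofs in [5] bound a set by $U$ after checking only its input and output sets, which is our definition. Corollary 1 of [5] instead takes the largest block of a valid $2S$-partition. This is a partition of $V\setminus I$ into blocks with $|\mathrm{In}|,|\mathrm{Out}|\le2S$, no two of which are joined by edges in both directions.
5. **Unused inputs.** Such an input costs a load in the sequential game, but need never go beyond main memory in the parallel game. Adding many of them would falsify Theorem 1 without its hypothesis.

The next two examples rule out the stricter readings of items 1–4.

**Example 1 (items 1–3).** Take $W$ independent operations, each an output with four private inputs. Use $L=2$, $N\ge3$ nodes with one processor each, and an even capacity $S_1=S_2=S\ge6$. Let $W$ be a large multiple of $N$. Then $U(2S)=S/2$ and $IO_1=5W$. The bound of Theorem 1 is $5W/N$, and the other two bounds are $2W/N-S$.

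Share the operations equally. Each node has traffic $5W/N$ of either kind, but it makes only $W/N$ move-downs and no remote gets. So those moves alone satisfy none of the bounds. Counting inputs as work would raise the last two bounds to $10W/N-S$. Reading $P_i$ as the number of processors per node would raise the last to $2W-S$. Both values exceed the actual traffic.

**Example 2 (item 4).** We adapt the zipper gadget described in [3]. The inputs are $v_{-25},\dots,v_0$ and three disjoint groups $G_0,G_1,G_2$ of 73 further vertices each. For $1\le t\le W$, the predecessors of $v_t$ are $v_{t-26},\dots,v_{t-1}$ and the vertices of $G_{t\bmod3}$. The output is $v_W$.

Use $L=2$, three nodes with one processor each, and $S_1=S_2=100$. Node $i$ fires the $v_t$ with $t\equiv i\pmod 3$. At both levels it keeps $G_i$ and the latest 26 chain values, which leaves one free slot. Each new value is moved down, fetched by the other two nodes, and moved up there. Every node then has vertical traffic $W+O(1)$ and horizontal traffic $4W/3+O(1)$.

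Now let $A$ be a block of a valid 200-partition. Such partitions exist, since the singletons form one. Suppose that $v_s,v_t\in A$ with $2\le t-s\le26$. Each $v_u$ with $s<u<t$ has edges $v_s\to v_u\to v_t$, so it must lie in $A$. Then $A$ uses all three groups and $|\mathrm{In}(A)|\ge219$, a contradiction.

Consequently each vertex of $A$ has at least 25 chain predecessors outside $A$, and each chain vertex has at most two successors in $A$. Thus $25|A|\le2\cdot200$, so $|A|\le16$. With $U\le16$, Theorems 2 and 3 would demand traffic at least $100(W/48-1)>2W-100$. The game above violates both for large $W$.

## 5 Evaluation

We now apply routes to the two Krylov solvers of [5]. Fix $2\le l\le L$, and let $X$ consist of all units of levels less than $l$. Put $M=N_{l-1}S_{l-1}$ and $Q=q(X)$, so that $Q_l\ge Q/N_l\ge Q/P$.

Vectors have $D=n^d$ entries. The CDAGs are obtained by expanding the formulas below into scalar operations, with each sum evaluated in any order.

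**Lemma 3 (Live values).** *Suppose that $k$ operations have been fired by time $t$, and that each is an operand of a firing in $(t,t']$. Then at least $k-M$ of them are both exported by time $t$ and imported during $(t,t']$.*

*Proof.* At least $k-M$ of them are not held by $X$ at time $t$. For each of these, the route from its birth to the given use starts in $X$, is outside $X$ at time $t$, and ends in $X$. ∎

### 5.1 Conjugate Gradient (CG)

The vector $b$ is an input, $r_1=b-\mathbf Ax_1$, and $p_1$ is a copy of $r_1$ with its own vertices. Iteration $i=1,\dots,T$ computes

$$v_i=\mathbf Ap_i,\qquad a_i=\frac{\langle r_i,r_i\rangle}{\langle p_i,v_i\rangle},\qquad x_{i+1}=x_i+a_ip_i,$$

$$r_{i+1}=r_i-a_iv_i,\qquad g_i=\frac{\langle r_{i+1},r_{i+1}\rangle}{\langle r_i,r_i\rangle},\qquad p_{i+1}=r_{i+1}+g_ip_i.$$

**Theorem 4 (cf. Theorem 8 of [5]).** *For CG, $Q\ge T(7D-3M)$. In particular, $Q_l\ge6n^dT/P$ whenever $n^d\ge3M$.*

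*Proof.* The $3D$ entries of $r_i,p_i,v_i$ are ancestors of $a_i$, and each is an operand of a descendant of $a_i$. By Lemma 3, at least $3D-M$ of them are exported before $a_i$ fires and imported afterwards. These sets of entries are disjoint for different $i$, so they account for at least $2T(3D-M)$ transfers. This already exceeds the estimate $2T(3D-2M)$ derived in [5].

For $i<T$, the entries of $r_{i+1}$ are fired before $g_i$. They are used to form $p_{i+1}$ after $g_i$ fires and before $a_{i+1}$ does. Lemma 3 gives at least $D-M$ imports in that interval. These are new, because the imports of $r_{i+1}$ counted above come after $a_{i+1}$.

Finally, the $D$ entries of $b$ must be imported. The total is at least $2T(3D-M)+T(D-M)$. ∎

### 5.2 Generalized Minimal Residual (GMRES)

Let $\mathbf A$ be nonsingular, and let $v_0$ be the computed, normalized initial residual. Iteration $i=0,\dots,m-1$ computes

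$$w_i=\mathbf Av_i,\qquad h_{j,i}=\langle w_i,v_j\rangle\quad(0\le j\le i),$$

$$u_i=w_i-\sum_{j=0}^{i}h_{j,i}v_j,\qquad h_{i+1,i}=\|u_i\|_2,\qquad v_{i+1}=u_i/h_{i+1,i}.$$

The result is $x_0+\sum_{j<m}y_jv_j$, where each least-squares coefficient $y_j$ depends on $h_{m,m-1}$.

**Theorem 5 (cf. Theorem 9 of [5]).** *For GMRES with $m\ge1$ iterations, $Q\ge m(7D-5M)$. In particular, $Q_l\ge6n^dm/P$ whenever $n^d\ge5M$.*

*Proof.* When the first of $h_{0,i},\dots,h_{i,i}$ fires, all of $w_i$ has been fired. So has all of $v_i$, because $\mathbf A$ has no zero column. These $2D$ entries are used later to form $u_i$, before $h_{i+1,i}$ fires. When $h_{i+1,i}$ fires, the $D$ entries of $u_i$ have been fired and await division.

All these sets of entries are disjoint. Lemma 3 therefore gives at least $2(2D-M)+2(D-M)$ transfers per iteration.

The imports of $v_0,\dots,v_{m-1}$ counted so far precede the firing of $h_{m,m-1}$. At that time, all $mD$ of their entries are still needed for the result, which forces at least $mD-M$ further imports. Hence $Q\ge m(7D-4M)-M\ge m(7D-5M)$. ∎

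We do not revisit the Jacobi analysis or the upper bounds of [5].

## 6 Related Work

The machine model and the bounds are due to Elango et al. [5]. Cutting an execution into intervals of $S$ transfers is due to Hong and Kung [7]. Irony, Toledo and Tiskin [8] applied this idea to one processor of a distributed machine, and Christ et al. [4] discuss its use in memory hierarchies.

The closest predecessor of Lemma 2 is the partition argument of Ballard, Demmel, Holtz and Schwartz [1, Section 3.2]. It bounds the reads of a segment by its incoming operands and, separately, the writes by its outgoing operands. Jain and Zaharia [9] apply that argument to each processor. The count in Lemma 2 is the same as theirs, and for a single two-level memory the saving is only that one argument covers both directions. The larger saving comes in the full model. There Lemma 1 handles every region directly, and it also yields the legality of the sequential simulation and the bound on live values.

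Kwasniewski et al. [10, Lemma 9] reach a parallel bound through dominator-based partitions and computational intensity. Böhnlein, Papp and Yzelman [3, Lemma 5] pool the processors' memories in a two-level model, as [5] and Theorem 1 do in the hierarchical one. They also show that processors taking turns on a chain can achieve superlinear speedup, which is the idea behind Example 2.

Lemma 3 is the wavefront principle of [5], related to the closed dichotomies of Bilardi and Preparata [2]. Adding bounds over disjoint sets of spilled values also underlies the decomposition lemma of Olivry et al. [11]. We count those transfers in the original game, so no sub-CDAG has to be built. Viewing storage and transport as a path through (place, time) pairs is the time-expanded network of Ford and Fulkerson [6].

## 7 Conclusion

Without recomputation, every use of a value is joined to its unique birth by a route. Routes that cross a set of storage units give the comparison with a sequential machine. Routes that cross a box in space and time give the vertical and horizontal bounds in terms of $U$. Routes that lie outside the caches at a single instant give the bounds for CG and GMRES.
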